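# A Short Convergence Proof for Adaptive Accelerated Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the two convergence theorems of Xu and Chen for Adaptive Accelerated Mirror Descent (AAMD). The proof rests on one observation: the mirror update says that a certain affine function has zero slope. Its constant value is the residual monitored by the algorithm, and it follows that AAMD averages tangent models of the objective. Evaluating this average at a minimizer gives the multi-step contraction for relatively strongly convex objectives. The same estimate gives the $O(1/k^2)$ homotopy rate for convex objectives, under fewer hypotheses than the original argument uses.

## 1 Introduction

AAMD, due to Xu and Chen [10], minimizes a convex function $f$ in the geometry of a mirror function $\phi$. It takes preconditioned momentum steps and backtracks only when a running budget turns positive. Two results describe its convergence: a multi-step contraction [10, Theorem 4.2] and a homotopy rate [10, Theorem 4.4]. This note derives both from one elementary identity.

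**Flows and perturbation budgets.** The original proof first computes the dissipation of an energy along a differential equation. It then writes the scheme as a corrected implicit Euler step, expands the energy in mixed primal and dual coordinates, and collects the corrections [10, Lemmas 3.1, 3.2, 4.1 and Appendix G]. The convex case needs a further perturbed estimate [10, Theorem C.1]. The budget comes from the Euclidean method in [9], and the homotopy from Chen, Luo and Wei [2].

**Acceleration by averaging models.** Our argument is an instance of Nesterov's estimate sequences [6, Section 2.2], in the averaging form emphasized by Drusvyatskiy, Fazel and Roy [4]. Wilson, Recht and Jordan [8] relate such sequences to Lyapunov functions. Barré and d'Aspremont [1] allow models that overestimate the convexity constant.

Two recent papers on other algorithms are closest. Scieur [7] accepts a step by comparing the objective with the minimum of an averaged Bregman model. Chen and Xu [3] obtain a certificate for a conditional gradient method from its auxiliary update alone.

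**Main idea.** Every model in the proof has the form $\mu\phi+\text{affine}$. A linear combination of such models with coefficients summing to zero is affine. For the combination we need, the mirror update makes the slope vanish. We can therefore compute its value at the new auxiliary iterate and use that value at the minimizer.

**Contributions.**

**1. One identity for the discrete analysis.** Lemma 3.1 replaces the flow, the dissipation lemma, the Euler correction and the descent lemmas. It shows that the AAMD budget is exactly the gap in an estimate sequence.

**2. One estimate for both regimes.** Theorem 4.1 contains both the multi-step contraction and the perturbed estimate. The homotopy rate follows by an induction over stages, as in [2, 10]. This induction needs no upper bound on the stepsizes or the initial energy, and it covers stages that end early.

**Limitations.** The homotopy rate needs a lower bound on the stepsizes, as it does in [10]. We state that hypothesis explicitly. The constant printed in [10, Theorem 4.4] must be corrected when the initial energy is small; Appendix B gives a counterexample. Neither proof covers the gradient-norm surrogate that [10] suggests for the stage exit test.

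## 2 Preliminaries

Let $f$ be a differentiable convex function on a finite-dimensional Hilbert space. Fix a minimizer $x^\star$, so that $\nabla f(x^\star)=0$, and put $f^\star=f(x^\star)$.

**Bregman divergence.** For a differentiable function $h$, write
$$D_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle .$$
As a function of $u$, this is $h$ plus an affine function of slope $-\nabla h(v)$. It vanishes at $u=v$, and it is nonnegative if $h$ is convex.

**Mirror function and energy.** As in [10], $\phi$ is a Legendre function whose conjugate satisfies $\nabla\phi^*(0)=0$. We take $x^\star\in\operatorname{dom}\phi$, and all iterates and trial points are understood to lie where the formulas below are defined. For $z=(x,y)$ and a parameter $\mu>0$, the energy of [10] is
$$E(z;\mu)=f(x)-f^\star+\mu D_\phi(x^\star,y).$$
It is nondecreasing in $\mu$.

## 3 Primal–Dual Mirror Descent as Model Averaging

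**The scheme.** Put $g_k=\nabla f(x_k)$ and $z_k=(x_k,y_k)$. A step with parameters $\alpha_k,L_k>0$ is
$$(1+\alpha_k)x_{k+1}=x_k+\alpha_ky_k-L_k^{-1}\nabla\phi^*(g_k),\tag{1}$$
$$(1+\alpha_k)\nabla\phi(y_{k+1})=\nabla\phi(y_k)+\alpha_k\nabla\phi(x_{k+1})-\frac{\alpha_k}{\mu}g_{k+1}.\tag{2}$$
AAMD monitors the residual $b_k=b_k^{(1)}+b_k^{(2)}+b_k^{(3)}$, where
$$
\begin{aligned}
b_k^{(1)}&=L_k^{-1}D_{\phi^*}(g_{k+1},g_k)-D_f(x_k,x_{k+1}),\\
b_k^{(2)}&=\alpha_k\langle g_{k+1},y_k-y_{k+1}\rangle-L_k^{-1}D_{\phi^*}(g_{k+1},0)-\mu D_\phi(y_{k+1},y_k),\\
b_k^{(3)}&=-L_k^{-1}D_{\phi^*}(0,g_k)-\alpha_k\mu D_\phi(y_{k+1},x_{k+1}).
\end{aligned}
$$
In the sum, the values of $\phi^*$ cancel, and the three $D_{\phi^*}$ terms leave $-L_k^{-1}\langle g_{k+1},\nabla\phi^*(g_k)\rangle$. After expanding $D_f$, the vector paired with $g_{k+1}$ is
$$x_k-x_{k+1}+\alpha_k(y_k-y_{k+1})-L_k^{-1}\nabla\phi^*(g_k),$$
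which equals $\alpha_k(x_{k+1}-y_{k+1})$ by (1). Hence
$$b_k=f(x_{k+1})-f(x_k)+\alpha_k\langle g_{k+1},x_{k+1}-y_{k+1}\rangle-\mu D_\phi(y_{k+1},y_k)-\alpha_k\mu D_\phi(y_{k+1},x_{k+1}).\tag{3}$$

**Two models.** Define a model centered at $y_k$ and a tangent model at $x_k$:
$$M_k(u)=f(x_k)+\mu D_\phi(u,y_k),\qquad \ell_k(u)=f(x_k)+\langle g_k,u-x_k\rangle+\mu D_\phi(u,x_k).$$
Their values at the minimizer are
$$M_k(x^\star)=f^\star+E(z_k;\mu),\qquad \ell_k(x^\star)=f^\star+\mu D_\phi(x^\star,x_k)-D_f(x^\star,x_k).\tag{4}$$

**Lemma 3.1 (Averaging identity).** *For every $u\in\operatorname{dom}\phi$,*
$$(1+\alpha_k)M_{k+1}(u)-M_k(u)-\alpha_k\ell_{k+1}(u)=b_k.$$

*Proof.* The terms $\mu\phi(u)$ cancel, so the left side is affine in $u$. Its slope is zero by (2). Its value at $u=y_{k+1}$ is the right side of (3). ∎

## 4 Convergence of Adaptive Accelerated Mirror Descent

**The accumulated budget.** AAMD [10, Algorithm 1] keeps the running quantity
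$$p_{-1}=0,\qquad (1+\alpha_k)p_k=p_{k-1}+b_k,\tag{5}$$
and accepts a step (1)–(2) only if $p_k\le0$. The rule that selects $(L_k,\alpha_k)$ plays no role in this section.

**Theorem 4.1 (Multi-step convergence).** *Let $z_0,\dots,z_k$ be iterates of AAMD with parameter $\mu>0$, and set $\rho_k=\prod_{i=0}^{k-1}(1+\alpha_i)^{-1}$. If $\mu D_\phi(x^\star,x_i)-D_f(x^\star,x_i)\le\delta$ for $1\le i\le k$, then*
$$E(z_k;\mu)\le\rho_kE(z_0;\mu)+(1-\rho_k)\delta.$$
*In particular, if $f-\mu\phi$ is convex, then $E(z_k;\mu)\le\rho_kE(z_0;\mu)$.*

*Proof.* Subtracting (5) from Lemma 3.1 gives
$$M_{i+1}-p_i=\frac{(M_i-p_{i-1})+\alpha_i\ell_{i+1}}{1+\alpha_i}.$$
Thus $M_k-p_{k-1}$ is a convex combination of $M_0,\ell_1,\dots,\ell_k$ in which $M_0$ has weight $\rho_k$. Evaluate it at $x^\star$, and use (4) and $p_{k-1}\le0$. If $f-\mu\phi$ is convex, then $\mu D_\phi\le D_f$, so $\delta=0$ is allowed. ∎

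The last assertion is [10, Theorem 4.2].

The proof also explains the budget. The averaged model $\Phi_k=M_k-p_{k-1}$ is minimized at $y_k$, so
$$p_{k-1}=f(x_k)-\min\Phi_k .$$
The acceptance test of AAMD is therefore Nesterov's condition $f(x_k)\le\min\Phi_k$.

**Convex objectives by homotopy.** AAMD-0 [10, Algorithm 2] works in stages. Stage $s$ starts at index $k_s$, with $k_0=0$. It runs AAMD from zero budget with $\mu=\varepsilon_s=2^{-s}\varepsilon_0$. It ends at the first $k>k_s$ for which
$$E(z_k;\varepsilon_s)\le\tfrac12E(z_{k_s};\varepsilon_s)\qquad\text{or}\qquad k=k_s+m_s,$$
and this index is $k_{s+1}$. The caps start from an integer $m_0\ge1$ and satisfy $m_{s+1}=\lfloor\sqrt2\,m_s\rfloor+1$. The choice in [10] is $\varepsilon_0=1$. We write $E_{k_s}=E(z_{k_s};\varepsilon_s)$.

Resetting the budget after every step is also covered. In that case every $b_k\le0$, so the budget of the stage is nonpositive too.

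We use two hypotheses from [10], the second in a weaker form.

**Assumption (B).** There is $R>0$ with $D_\phi(x^\star,x_k)\le R^2/2$ for all $k$.

**Assumption (S).** There is $Q>2$ such that every stage that reaches its cap satisfies $\prod_{k_s\le k<k_{s+1}}(1+\alpha_k)\ge Q$.

**Theorem 4.2 (Homotopy rate).** *Let $f$ be convex, and let the iterates of AAMD-0 satisfy (B) and (S). Put*
$$K=\max\Big\{\frac{E_0}{\varepsilon_0},\ \frac{Q-1}{Q-2}R^2\Big\},\qquad C=\frac{\sqrt2-1}{(m_0+3)\sqrt{\varepsilon_0}}.$$
*Then, for all $s\ge0$,*
$$E_{k_s}\le K\varepsilon_s\le\frac{K}{\big(Ck_s+\varepsilon_0^{-1/2}\big)^2}.\tag{6}$$
*If $E_0>0$, the accuracy $E_{k_s}/E_0\le\mathrm{tol}$ is reached in $O(\mathrm{tol}^{-1/2})$ steps.*

*Proof.* The first inequality holds for $s=0$. Suppose it holds for $s$. Since $E_{k_{s+1}}\le E(z_{k_{s+1}};\varepsilon_s)$, it suffices to bound the latter by $K\varepsilon_s/2$. If the stage ends by the decay test, this is immediate. Otherwise apply Theorem 4.1 to the stage with $\delta=\varepsilon_sR^2/2$. By (S) and $K\ge R^2/2$,
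$$E(z_{k_{s+1}};\varepsilon_s)\le\varepsilon_s\Big(\frac{R^2}{2}+\frac{K-R^2/2}{Q}\Big)\le\frac{K\varepsilon_s}{2}.$$
The last step is the inequality $(Q-1)R^2\le(Q-2)K$.

For the second inequality in (6), note that $m_{s+1}+3\le\sqrt2\,(m_s+3)$. Therefore
$$k_s\le\sum_{j<s}m_j\le(m_0+3)\frac{2^{s/2}-1}{\sqrt2-1}=\frac{\varepsilon_s^{-1/2}-\varepsilon_0^{-1/2}}{C}.$$
In particular, the first $s$ with $K\varepsilon_s\le\mathrm{tol}\cdot E_0$ has $k_s\le C^{-1}\sqrt{2K/(\mathrm{tol}\cdot E_0)}$. ∎

**On the stepsize assumption.** The need for a lower bound on $\alpha_k$ is announced directly after [10, Theorem 4.4]. The proof there takes $\alpha_k$ to be at least a fixed multiple of $\sqrt{\varepsilon_s}$. It then chooses the caps so that a full stage has contraction factor at most $1/(2R^2+2)$ [10, Appendix C]. This is (S) with $Q=2R^2+2$.

Theorem 4.2 allows any $Q>2$, so the caps need not depend on $R$. Appendix A checks (S) for the actual line search under dual relative smoothness and mirror compatibility.

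**On the constant.** If $Q\ge R^2+2$, which includes the choice in [10], then
$$K\le\max\{E_0/\varepsilon_0,\ R^2+1\}.$$
Under the initial condition $E_0\le(R^2+1)\varepsilon_0$ of [10, Appendix C], we obtain (6) with numerator $R^2+1$. This is the bound derived there.

The statement of [10, Theorem 4.4] has $E_{k_s}/E_0$ on the left instead. For $\varepsilon_0=1$ and arbitrary initial data, (6) gives
$$\frac{E_{k_s}}{\max\{1,E_0\}}\le\frac{R^2+1}{\big(Ck_s+\varepsilon_0^{-1/2}\big)^2}.\tag{7}$$
This is the printed inequality whenever $E_0\ge1$. Appendix B shows that $\max\{1,E_0\}$ cannot be replaced by $E_0$ in general. The rate and the order of the iteration count are unaffected.

## A Stepsizes Produced by the Line Search

The proofs above do not use this appendix. It turns their bounds into explicit rates.

**The rule.** Fix $c_1,c_2>1$. For a trial step, put
$$\hat L_k=\frac{D_{\phi^*}(g_{k+1},g_k)}{D_f(x_k,x_{k+1})},\qquad \hat\alpha_k=\frac{L_k^{-1}D_{\phi^*}(g_{k+1},0)+\mu D_\phi(y_{k+1},y_k)}{\langle g_{k+1},y_k-y_{k+1}\rangle}.$$
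After a rejection, the line search of [10] makes the following updates:

- If $b_k^{(1)}>0$, it sets $L_k\gets\max\{c_1L_k,\hat L_k\}$.
- If $b_k^{(2)}>0$, it sets $\alpha_k\gets\min\{\alpha_k/c_2,\hat\alpha_k\}$.

The first trial pair $(L_k,\alpha_k)$ is either $(1,1)$ or $(\hat L_{k-1},(\mu'/\hat L_{k-1})^{1/2})$. Here $\mu'\ge\mu$ is the current or preceding value of the parameter. We use $(1,1)$ if the ratio is undefined.

**The assumptions.** Dual relative smoothness [5], expressed in [10] as convexity of $Lf^*-\phi^*$, reads
$$D_{\phi^*}(\nabla f(u),\nabla f(v))\le LD_f(v,u).\tag{8}$$
Mirror compatibility [10, Assumption B.1], with a constant $c_\phi\ge1$, reads
$$\frac1{c_\phi}\sqrt{\frac\mu L}\,\langle g_{k+1},y_k-y_{k+1}\rangle\le\frac1LD_{\phi^*}(g_{k+1},0)+\mu D_\phi(y_{k+1},y_k).\tag{9}$$
For quadratic $\phi$, Young's inequality gives (9) with $c_\phi=1$.

With the fixed parameters $L_k=L$ and $\alpha_k=\sqrt{\mu/L}/c_\phi$, these conditions give $b_k^{(1)}\le0$ and $b_k^{(2)}\le0$. Theorem 4.1, applied to one step, then yields the linear rate of [10, Theorem B.2]. The adaptive rule loses only a constant factor in the stepsize.

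**Proposition A.1.** *Assume (8), and assume (9) at every trial. Put $\kappa=\max\{c_1,1/L\}$ and $a=(c_2\kappa c_\phi\sqrt L)^{-1}$. Then every line search terminates with*
$$\alpha_k\ge\min\{1,a\sqrt\mu\}.$$
*For $\varepsilon_0=1$ and $m_0>1/a$, Assumption (S) holds with $Q=(1+a)^{m_0}$.*

*Proof.* By (8), the first trial has $L_k\le\kappa L$ and $\alpha_k\ge\min\{1,\sqrt{\mu/L}\}$. Since $p_{k-1}\le0$ and $b_k^{(3)}\le0$, a rejection forces $b_k^{(1)}>0$ or $b_k^{(2)}>0$.

If $b_k^{(1)}>0$, then $L_k<\hat L_k\le L$. The update keeps $L_k\le\kappa L$ and multiplies it by at least $c_1$. This case therefore occurs finitely often.

If $b_k^{(2)}>0$, the denominator of $\hat\alpha_k$ is positive and $\alpha_k>\hat\alpha_k$. By (9), $L_k\le\kappa L$ and $\kappa\ge1$, we have $\hat\alpha_k\ge c_2a\sqrt\mu$. The update keeps $\alpha_k\ge a\sqrt\mu$ and divides it by at least $c_2$. This case also occurs finitely often.

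Finally, $a\le1$ and $m_s\ge2^{s/2}m_0$. On a stage that reaches its cap, Bernoulli's inequality gives
$$\prod_{k_s\le k<k_{s+1}}(1+\alpha_k)\ge\big(1+a2^{-s/2}\big)^{2^{s/2}m_0}\ge(1+a)^{m_0}>2.\qquad∎$$

## B The Normalization of the Homotopy Bound

We show that $E_{k_1}/E_0$ can be arbitrarily large while $R$ stays fixed. On the real line, take
$$\phi(x)=\tfrac12x^2,\qquad f(x)=\tfrac\lambda2x^2,\qquad 0<\lambda\le\tfrac12,\qquad (x_0,y_0)=(1,0),\qquad\varepsilon_0=1.$$
Then $x^\star=0$ and $E_0=\lambda/2$. Conditions (8) and (9) hold with $L=c_\phi=1$. By Proposition A.1, we can fix $m_0$, independently of $\lambda$, so that (S) holds with $Q\ge6$.

Every $L_k$ is at least $\lambda$. With $t_k=\alpha_k/(1+\alpha_k)$, the scheme reads
$$x_{k+1}=(1-t_k)\Big(1-\frac{\lambda}{L_k}\Big)x_k+t_ky_k,\qquad y_{k+1}=(1-t_k)y_k+t_k\Big(1-\frac{\lambda}{\varepsilon_s}\Big)x_{k+1}.$$

**Boundedness.** The iterates remain in $[0,1]$ while $\varepsilon_s\ge\lambda$. The first stage with $\varepsilon_s<\lambda$ thus starts with energy at most $\lambda$. From then on $f-\varepsilon_s\phi$ is convex, and Theorem 4.1 keeps the energy at most $\lambda$. Hence $x_k^2\le2$ for all $k$, and (B) holds with $R^2=2$.

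**Energy after the first stage.** The initial trial $(1,1)$ is accepted, since all three residuals are nonpositive. It gives $y_1=(1-\lambda)^2/4\ge1/16$. In the rest of stage $0$ we have $x_{k+1}\ge t_ky_k$, and so
$$y_{k+1}\ge\big(1-t_k+\tfrac12t_k^2\big)y_k\ge\tfrac12y_k.$$
It follows that $y_{k_1}\ge2^{-m_0-3}$ and $E_{k_1}\ge y_{k_1}^2/4\ge4^{-m_0-4}$. Therefore $E_{k_1}/E_0\to\infty$ as $\lambda\to0$. The right side of (7), however, is at most $3$ for every $C>0$.
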